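# Selection Bias in Fixed-$k$ Inference for Conditional Extremal Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sasaki and Wang construct confidence intervals (CIs) for conditional extremal quantiles by keeping, from each of $n$ time series of length $T$, the outcome whose covariate is nearest to a query point. We ask whether these outcomes sample the conditional tail. Under serial dependence they need not. In an example that meets all of their conditions and has i.i.d. covariates, selection halves the tail index and coverage tends to zero. For every $\beta$-mixing rate, we give a necessary and sufficient condition for the fixed-$k$ limit when one of the $m$ nearest neighbors is kept at random. Under a bound on joint covariate probabilities, the nearest neighbor itself requires $T\gg n$ for finitely dependent data, $T\gg n\log n$ for geometric mixing, and $T\gg n^{1+2/a}$ for mixing at rate $t^{-a}$. When $T$ is proportional to $n$, randomization restores validity, and we determine all the limits that the nearest neighbor can produce in finite-lag models.

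**Keywords:** conditional extremal quantile, fixed $k$, induced order statistic, mixing, nearest neighbor

## 1 Introduction

Inference about a conditional tail requires observations that behave like draws from that tail. Sasaki and Wang (2022), henceforth SW, obtain such observations from panel data. For each unit $i$ they keep the pair $(X_i^\circ,Y_i^\circ)$ whose covariate is the nearest neighbor (NN) of a query point $x_0$. They then apply the fixed-$k$ method of Müller and Wang (2017) to the largest $k$ selected outcomes. Their Theorem 1 asserts asymptotic coverage of the conditional $1-h/n$ quantile when the series are $\beta$-mixing and $T/n$ has a finite positive limit. (We refer throughout to their July 2020 arXiv version.)

The argument rests on the identity
$$\mathbb P(Y_i^\circ\le y\mid X_i^\circ)=F(y\mid X_i^\circ),\tag{1}$$
where $F(\cdot\mid x)$ is the distribution of $Y_{it}$ given $X_{it}=x$. This holds under strict exogeneity, that is, when $F(\cdot\mid X_{it})$ is also the distribution of $Y_{it}$ given all of the unit's covariates. Independently sampled cross-sections and the designs in SW's Section 3.1 are of this kind. SW derive (1) from stationarity alone, which is not enough. Selecting a date reveals that no other date was closer to $x_0$, and the outcome may depend on those other dates. With one lag and i.i.d. covariates, selection rules out an event with probability of order $1/T$. This is negligible for a central quantile, but it has the same order as the tail probability $h/n$.

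This article determines when the selected outcomes do sample the conditional tail. There are three contributions. First, we give an exact condition, in terms of $n$, $T$, $m$ and the mixing rate, for the rule that keeps one of the $m$ nearest neighbors at random (Theorem 1). It shows that the NN needs a panel much longer than it is wide, and that a suitable $m$ repairs the method. Second, for i.i.d. covariates and finitely many lags, we characterize every limit that the NN can produce when $T$ is proportional to $n$ (Theorem 2). Third, we show that SW's Theorem 1 is false as stated: coverage can converge to zero (Theorem 3).

Earlier work falls into two groups. The first studies NNs and their induced order statistics. For independent data, Bhattacharya (1974) and Kaufmann and Reiss (1992) give exact representations such as (1), and Bugni, Canay, and Kim (2026) bound the distance to an ideal sample. For dependent data, Kulkarni and Posner (1995) assume conditionally independent outcomes, Holst and Irle (2001) find the limiting classification risk in models that include hidden Markov models, and Gao, Hou, and Lin (2026) bound NN radii. These dependent-data results do not control the law of the selected outcome to the accuracy $o(1/n)$ needed here.

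The second group studies extremes. Daouia, Stupfler, and Usseglio-Carleve (2023) and Bladt, Glargaard, and Henningsen (2025) give sufficient conditions for kernel estimators of conditional tails under mixing, with a growing number of exceedances. Morozov (2022) obtains sharp conditions for the random coefficient problem of SW, which involves no NN selection. To our knowledge, the selection bias studied here has not been analyzed.

As a by-product, we allow for individual effects and show that the CIs then cover a structural quantile.

Section 2 gives the main result and this extension. Section 3 examines the NN when $T$ is proportional to $n$. Section 4 concludes, and the appendix contains the proofs.

**Notation** The sequences $T=T_n$ and $m=m_n$ depend on $n$, and limits are taken as $n\to\infty$. We write $x\gg y$ for $y=o(x)$, $x\wedge y$ for the minimum, and $|A|$ for the Lebesgue measure of a Borel set or the size of a set of dates. Let $q(\xi,u)=(u^{-\xi}-1)/\xi$, with $q(0,u)=-\log u$, and let $G_\xi(v)=\exp\{-(1+\xi v)^{-1/\xi}\}$ be the extreme value distribution. With $\Gamma_1<\Gamma_2<\cdots$ the points of a unit-rate Poisson process, set $\mathbf V_\xi=(q(\xi,\Gamma_1),\ldots,q(\xi,\Gamma_k))^\intercal$. The subscript $i$ is dropped when only one unit is involved.

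## 2 Main result

Let $P$ denote the law of $(X_{it},Y_{it})$ at a single date. Throughout, $X_{it}\in\mathbb R^d$ has a density and each $F(\cdot\mid x)$ is continuous, with quantile function $Q(\cdot\mid x)$. Section 2.1 describes the method, Section 2.2 states the conditions and the main theorem, and Section 2.3 adds individual effects.

### 2.1 Overview

#### 2.1.1 Step 1: selection of a random neighbor

Rank the dates of each unit by $\|X_{it}-x_0\|$, breaking ties in any way. Draw a rank uniformly from $\{1,\ldots,m\}$, independently of the data and across units. A superscript $\circ$ marks values at the date with that rank. Let $\mathbf Y$ hold the largest $k$ of $Y_1^\circ,\ldots,Y_n^\circ$ in descending order.

The rule of SW is $m=1$. Drawing a neighbor at random is familiar from the NN bootstrap of Lall and Sharma (1996).

#### 2.1.2 Step 2: separating selection from smoothing

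Let $F_D$ be the distribution function of $\|X_t-x_0\|$, and define
$$R_t=F_D(\|X_t-x_0\|),\qquad U_t=1-F(Y_t\mid X_t).$$
The pair $(R_t,U_t)$ is uniform on the unit square, and ordering dates by $R_t$ is almost surely the same as ordering them by distance. Under (1), $U^\circ$ is exactly uniform, however far $X^\circ$ is from $x_0$. Any nonuniformity of $U^\circ$ is therefore due to selection alone.

#### 2.1.3 Step 3: inference

The fixed-$k$ method needs the convergence
$$\frac{\mathbf Y-b_n}{a_n}\overset d\to\mathbf V_\xi,\tag{2}$$
where $a_n$, $b_n$ and $\xi$ are the normalizing constants and tail index of $F(\cdot\mid x_0)$. Let $S$ be a location and scale equivariant confidence set with $\mathbb P(q(\xi,h)\in S(\mathbf V_\xi))\ge1-\alpha$. Suppose that its graph $\{(y,\mathbf v):y\in S(\mathbf v)\}$ is open, or has a boundary that is null in the limit problem. Since $(Q(1-h/n\mid x_0)-b_n)/a_n\to q(\xi,h)$, the portmanteau theorem and (2) give
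$$\liminf_{n\to\infty}\mathbb P\big(Q(1-h/n\mid x_0)\in S(\mathbf Y)\big)\ge1-\alpha.\tag{3}$$
The question is thus whether (2) holds.

### 2.2 Conditions and main theoretical results

We use four conditions. The first two concern dependence.

**Condition 1** The series $\{(X_{it},Y_{it})\}_{t\in\mathbb Z}$ are i.i.d. across $i$ and strictly stationary with one-date law $P$. Their mixing coefficients satisfy $\beta(t)\le\bar\beta(t)$ for $t\ge1$, where $\bar\beta$ is nonincreasing and $\bar\beta(1)>0$.

No rate of decay is imposed. The bound matters only through
$$\ell(N)=\min\{t\in\mathbb N:N\bar\beta(t)\le t\}.$$
Informally, an episode of dependence lasting $t$ periods can start at a rate of about $\bar\beta(t)/t$. Thus $\ell(nT)$ is the longest episode that the panel can be expected to contain.

**Condition 2** For a constant $C\in(1,\infty]$, $\mathbb P(R_0\le r,R_t\le r)\le Cr^2$ for all $t\ge1$ and $r\in(0,1]$.

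The value $C=\infty$ imposes nothing. The condition holds with a finite $C$ if the bivariate covariate densities are uniformly bounded and the marginal density is bounded away from zero near $x_0$.

**Condition 3** $F(a_nv+b_n\mid x_0)^n\to G_\xi(v)$ for all $v$ and some $a_n>0$, $b_n$ and $\xi$.

This is the usual domain of attraction condition.

**Condition 4** There are closed balls $\mathcal B_n$ centered at $x_0$, with probabilities $\rho_n$, such that $T\rho_n\gg m\log n$ and, whenever $0<G_\xi(v)<1$,
$$n\sup_{x\in\mathcal B_n}\big|F(a_nv+b_n\mid x)-F(a_nv+b_n\mid x_0)\big|\to0.$$

Condition 4 makes the smoothing error negligible, and it implies $m\log n=o(T)$. Suppose, for example, that $1-F(y\mid x)\sim c(x)y^{-1/\xi(x)}$ uniformly near $x_0$, with $c$ positive and continuous and $\xi$ positive and Lipschitz. Then any radius that is $o(1/\log n)$ satisfies the display. If the density of $X$ is bounded away from zero near $x_0$, it suffices that $m(\log n)^{d+1}=o(T)$.

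The following theorem is our main result.

**Theorem 1** *Fix $k$, $\bar\beta$ and $C$, and let $P$, $T$ and $m$ satisfy Conditions 3 and 4. Put $L=m+T/n$ if $C<\infty$, and $L=m$ if $C=\infty$. The following are equivalent.*

*(a) $\ell(nT)=o(L)$.*

*(b) Uniformly over the processes that satisfy Conditions 1 and 2,*
$$\sup_{A\subset[0,1]}\frac{\big|\mathbb P(U^\circ\in A)-|A|\big|}{|A|+1/n}\to0.$$

*(c) The convergence (2) holds for every process that satisfies Conditions 1 and 2.*

*If $m=1$ and $C<\infty$, the equivalence remains true when (b) and (c) are restricted to processes with i.i.d. covariates.*

For $C<\infty$, condition (a) takes the following forms.

| $\bar\beta(t)$ | Order of $\ell(N)$ | (a) when $m=1$ | (a) when $T\asymp n$ |
|---|---|---|---|
| zero for large $t$ | $1$ | $T\gg n$ | $m\to\infty$ |
| $\asymp e^{-at}$ | $\log N$ | $T\gg n\log n$ | $m\gg\log n$ |
| $\asymp t^{-a}$ | $N^{1/(1+a)}$ | $T\gg n^{1+2/a}$ | $m\gg n^{2/(1+a)}$ |

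We close this subsection with three comments. First, when (a) fails, (2) fails for a single process that does not change with $n$, whatever the law $P$. Second, the two terms in $L$ are different remedies. A long panel makes it rare for dates close in time to compete for selection, while a large $m$ makes such competition harmless. Third, the theorem repairs the method of SW without Condition 2 and without new critical values.

**Corollary 1** *Suppose that Conditions 1.1, 1.2 and 1.4 of SW hold. Suppose that their Condition 1.3 holds at every level $v$ with $0<G_\xi(v)<1$, on balls of radius $T^{-\eta}$ for some $0<\eta<1/(3d)$. Then (2) and (3) hold with $m=\lceil T^{2/3}\rceil$.*

For a scalar covariate, this is the range of $\eta$ supplied by SW's Lemma 1.

### 2.3 Extension to models with individual effects

A persistent individual effect $\vartheta_i$ destroys mixing, but the uniformity in Theorem 1(b) lets us condition on it. Let $F(y\mid x,\vartheta)$ be the conditional distribution within a unit, and define
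$$F^*(y)=\mathbb E[F(y\mid x_0,\vartheta_i)].$$

**Condition 5** The units, including $\vartheta_i$, are i.i.d. Given $\vartheta_i$, the standing assumptions and Conditions 1 and 2 hold with $\bar\beta$ and $C$ free of $\vartheta_i$. Condition 3 holds for $F^*$. There are closed balls $\mathcal B_n$ centered at $x_0$ with $\mathbb P(X_{it}\in\mathcal B_n\mid\vartheta_i)\ge\rho_n\gg m\log n/T$ such that, whenever $0<G_\xi(v)<1$,
$$n\,\mathbb E\sup_{x\in\mathcal B_n}\big|F(a_nv+b_n\mid x,\vartheta_i)-F(a_nv+b_n\mid x_0,\vartheta_i)\big|\to0.$$

**Corollary 2** *Suppose that Condition 5 holds and $\ell(nT)=o(L)$. Then (2) and (3) hold with $F^*$ in place of $F(\cdot\mid x_0)$.*

Suppose that $Y_{it}=g(X_{it},\vartheta_i,\varepsilon_{it})$ with $\varepsilon_{it}$ independent of $X_{it}$ given $\vartheta_i$. Then $F^*$ is the law of the potential outcome $g(x_0,\vartheta_i,\varepsilon_{it})$. The CI therefore covers the quantile structural function studied by Chernozhukov, Fernández-Val, Hahn, and Newey (2013). This generally differs from the conditional quantile, which weights units by their covariate density at $x_0$.

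## 3 The nearest neighbor when $T$ is proportional to $n$

In this section $m=1$ and $T/n\to\lambda\in(0,\infty)$, as in SW. Condition (a) then fails for every $\bar\beta$, and we describe what can happen instead.

### 3.1 Finitely many lags

Consider the model
$$Y_t=g(X_t,X_{t-1},\ldots,X_{t-p},\varepsilon_t),\tag{4}$$
where $p\ge1$, the covariates are i.i.d., and $\{\varepsilon_t\}$ is stationary and independent of $\{X_t\}$. The measure $\nu_n(A)=n\mathbb P(nU^\circ\in A)$ describes the selected tail. Without selection bias it converges to Lebesgue measure.

**Theorem 2** *Fix $P$ and put $\kappa=p/\lambda$. A measure $\nu$ on $[0,\infty)$ is a vague subsequential limit of $\nu_n$, for some process (4) with one-date law $P$, if and only if*
$$|A|-\kappa\big(1-e^{-|A|/\kappa}\big)\le\nu(A)\le|A|\quad\text{for every bounded Borel set }A.\tag{5}$$
*Under Conditions 3 and 4, along that subsequence $(\mathbf Y-b_n)/a_n$ converges in distribution to $(q(\xi,\tau_1),\ldots,q(\xi,\tau_k))^\intercal$, where $\tau_1<\tau_2<\cdots$ form a Poisson process with mean measure $\nu$.*

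Selection thus deletes points from the ideal tail sample. On average it deletes at most $\kappa\approx pn/T$ of them, but these may be the largest.

**Example 1 (First differences)** Let $X_t$ be i.i.d. uniform on $[0,1]$, and let $Y_t=|X_t-X_{t-1}|^{-\xi}$ with $\xi>0$. Near any interior $x_0$, and for small values, $R_t=2|X_t-x_0|$ and $U_t=2|X_t-X_{t-1}|$. The previous date is closer to $x_0$ exactly when $X_{t-1}$ lies in the direction of $x_0$ from $X_t$ and $U_t<2R_t$. Formula (10) below gives
$$\nu(d\tau)=\big(1-\tfrac12e^{-\lambda\tau/2}\big)\,d\tau.$$
Hence (2) fails at every interior query point.

### 3.2 Zero coverage

For small $|A|$, the lower bound in (5) is about $|A|^2/(2\kappa)$. Squaring a tail probability halves the tail index. The next result makes this exact by letting rarer covariate values act for more periods.

**Theorem 3** *Let $\xi\ge0$, and let $F$ have a bounded, continuously differentiable density, with $F^{-1}(1-u)=q(\xi,u)$ for small $u$. There is a stationary process with i.i.d. standard normal covariates, $\beta(t)\le2^{3-t}$, and $F(\cdot\mid x)=F$ for every $x$, such that the following hold.*

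*(i) For some $a_n'>0$ and $b_n'$, $(\mathbf Y-b_n')/a_n'$ converges to $\mathbf V_{\xi/2}$ in total variation.*

*(ii) For every $h>0$, $k\ge2$, and every equivariant $S$ such that $S(\mathbf v)$ has finite length for almost every $\mathbf v$,*
$$\mathbb P\big(Q(1-h/n\mid x_0)\in S(\mathbf Y)\big)\to0.$$

This process satisfies SW's Conditions 1.1–1.4 whenever $\xi$ is in their parameter set. In particular, all derivatives with respect to $x$ vanish. The set in their equation (9) is a superlevel set, at a positive level, of an integrable function of $y$, so it has finite length. Part (ii) therefore contradicts their Theorem 1. By part (i), the top $k$ observations give no warning, because they still have a fixed-$k$ extreme value limit.

## 4 Concluding remarks

Choosing the nearest covariate in a dependent series also selects on the rest of that series. In the tail this can change the shape parameter and eliminate coverage. Theorem 1 gives the exact condition under which the effect disappears, and drawing one of several neighbors meets it in panels where the NN cannot.

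The results are asymptotic, and we do not provide a data-driven choice of $m$. The necessity in Theorem 1 concerns the limit (2). A particular CI may be conservative enough to survive its failure, although Theorem 3 shows that no equivariant CI of finite length does so over the class considered by SW.

## A Appendix

### A.1 Proofs

We use three standard facts.

**(F1)** The joint law of $M$ consecutive groups of dates, separated by distances of at least $B$, is within $(M-1)\beta(B)$ of the product law in total variation (see Yu, 1994). Consequently, a block and the set of all dates at distance at least $B$ from it are within $3\beta(B)$ of being independent.

**(F2)** Suppose that the process from date $t$ onward has a copy that is independent of dates $\le0$ and differs from it with probability at most $\pi$. Then $\beta(t)\le\pi$.

**(F3)** Let $N_1,\ldots,N_M$ be i.i.d. and nonnegative, with $\mathbb EN_1^2\le v\,\mathbb EN_1$ and $\mu=M\,\mathbb EN_1$. Then $\mathbb P(\sum N_i\le\mu/2)\le e^{-\mu/(8v)}$. This follows from $e^{-x}\le1-x+x^2/2$ and Markov's inequality for $\exp\{-\sum N_i/(2v)\}$.

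Partition $\{1,\ldots,T\}$ into blocks $I$ of length $B$, the last possibly shorter. Call a sample date *far* from $I$ if its distance from $I$ is at least $B$. Let $W_{I,j}$ be the $j$-th smallest $R_t$ over the dates far from $I$, and put $\delta=6T\bar\beta(B)/B$.

**Lemma 1** *Suppose that Conditions 1 and 2 hold and $T\ge\max(15B,3m)$. Suppose that either $B\le m$, or $C<\infty$ and $B\le T/n$. Then for some $c>0$ depending only on $C$,*
$$\mathbb P(W_{I,m}>zm/T)\le e^{-cz}+\delta,\qquad 6\le z\le n.$$
*The same bound holds for $R_{(m)}$, the $m$-th smallest of $R_1,\ldots,R_T$.*

#### Proof of Lemma 1

Taking every second block gives $M\ge T/(3B)$ full blocks that are far from $I$ and from each other. By (F1), we may treat them as independent at a cost of at most $\delta$.

Put $r=zm/T$. These blocks contain at least $m$ dates, so we may assume $r<1$. Let $N_i$ count the dates with $R_t\le r$ in the $i$-th block. Then $\mu=MBr\ge zm/3\ge2m$. If $B\le m$, (F3) applies with $v=m$. Otherwise Condition 2 allows $v=1+CBr\le(1+C)m$. The event $W_{I,m}>r$ implies $\sum N_i<m\le\mu/2$, which gives the bound. Finally, $R_{(m)}\le W_{I,m}$. $\blacksquare$

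#### Proof of Theorem 1

The proof has five steps. The first two derive (b) and (c) from (a). The last three show that both fail when (a) does.

**Step 1.** Assume (a). Write $\ell=\ell(nT)$ and take $B=\lceil\sqrt{\ell L}\rceil$. Then $\ell=o(B)$, $B=o(L)$, and
$$n\delta\le 6nT\bar\beta(\ell)/B\le6\ell/B\to0.$$
By splitting the sequence of sample sizes, we may assume that either $B=o(m)$, or $C<\infty$ and $B=o(T/n)$. Lemma 1 then applies. All remainders in this step are uniform in $A$, in the process, and in $P$.

Fix $\epsilon\in(0,1)$ and $K\ge6$, and put $s=\lfloor\epsilon m\rfloor$. Define
$$\Pi_j(A)=\frac1m\sum_{t=1}^T\mathbb P(U_t\in A,\ \operatorname{rank}(t)\le j),\qquad\Phi_j(z)=\frac1m\sum_I|I|\,\mathbb E\Big[W_{I,j}\wedge\frac{zm}T\Big].$$
Then $\Pi_m(A)=\mathbb P(U^\circ\in A)$ and $\Pi_j([0,1])=j/m$. In what follows, $j\le m$.

*Upper bound.* Suppose that $R_{(m)}\le nm/T$, which fails with probability $o(1/n)$. A date $t\in I$ with rank at most $j$ then has $R_t\le W_{I,j}\wedge(nm/T)$, and there are at most $m$ such dates. Hence
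$$\Pi_j(A)\le\sum_I\mathbb E\Big[1\wedge\frac1m\#\Big\{t\in I:U_t\in A,\ R_t\le W_{I,j}\wedge\frac{nm}T\Big\}\Big]+o(1/n).$$
There are at most $2T/B$ summands. By (F1), making $I$ independent of its far dates in each summand costs at most $\delta$ in total. Since $(R_t,U_t)$ is uniform, we get $\Pi_j(A)\le|A|\Phi_j(n)+o(1/n)$. Integrating the bound in Lemma 1 gives $\Phi_j(n)-\Phi_j(K)\le e^{-cK}/c+n\delta$. Therefore
$$\Pi_j(A)\le|A|\big\{\Phi_j(K)+e^{-cK}/c+o(1)\big\}+o(1/n).\tag{6}$$

*Lower bound.* Put $\rho=Km/T$. Call $t\in I$ *crowded* if $R_t\le\rho$ and more than $s$ other dates that are not far from $I$ also have $R\le\rho$. Let $m\zeta$ be the expected number of crowded dates. Fewer than $3B$ dates are not far from $I$. If $B=o(m)$, then $\zeta=0$ eventually. In the other case, Markov's inequality and Condition 2 give
$$\zeta\le\frac Tm\cdot\frac{3BC\rho^2}{s+1}\le\frac{3CK^2B}{\epsilon T}=o(1/n).$$

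Let $N_I=\#\{t\in I:U_t\in A,\ R_t<W_{I,j}\wedge\rho\}$. A date counted in $N_I$ has rank at most $j+s$ unless it is crowded. Thus
$$\Pi_{j+s}(A)\ge\sum_I\mathbb E[1\wedge(N_I/m)]-\zeta.$$
Apply (F1) as before, at a cost of $\delta$. The truncation at one binds only if $I$ contains more than $m$ dates with $R_t\le\rho$, and all such dates are then crowded. Their number depends on $I$ alone, so removing the truncation under the product law costs at most another $\zeta$. We obtain
$$\Pi_{j+s}(A)\ge|A|\Phi_j(K)-o(1/n).\tag{7}$$

*Normalization.* Take $A=[0,1]$. Then (7) with $j=m$ and (6) with $j=m-s$ give
$$\Phi_m(K)\le1+\epsilon+o(1),\qquad\Phi_{m-s}(K)\ge1-\epsilon-e^{-cK}/c-o(1).$$
For general $A$, substitute these into (6) with $j=m$ and (7) with $j=m-s$:
$$\big|\Pi_m(A)-|A|\big|\le|A|\big\{\epsilon+e^{-cK}/c+o(1)\big\}+o(1/n).$$
Letting $\epsilon\downarrow0$ and $K\uparrow\infty$ proves (b).

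**Step 2.** Lemma 1 with $z=n\wedge(T\rho_n/m)$ gives
$$\mathbb P(X^\circ\notin\mathcal B_n)\le\mathbb P(R^\circ>\rho_n)=o(1/n).$$
Fix $v$ with $\tau(v)=-\log G_\xi(v)\in(0,\infty)$. Let $p_n^-$ and $p_n^+$ be the infimum and supremum of $1-F(a_nv+b_n\mid x)$ over $\mathcal B_n$. Then
$$\mathbb P(U^\circ<p_n^-)-o(1/n)\le\mathbb P(Y^\circ>a_nv+b_n)\le\mathbb P(U^\circ\le p_n^+)+o(1/n).\tag{8}$$
Conditions 3 and 4 give $np_n^\pm\to\tau(v)$. By (b), $n\mathbb P(Y^\circ>a_nv+b_n)\to\tau(v)$. Because units are independent, the numbers of exceedances of finitely many levels converge jointly to the counts $\#\{j:\Gamma_j<\tau(v)\}$. This is equivalent to (2).

**Step 3.** Now suppose that (a) fails. We will construct a stationary process $(R_t,U_t)$ that is uniform on the square and satisfies Conditions 1 and 2, such that along a subsequence
$$\limsup n\mathbb P(U^\circ\le1/n)<1,\qquad n\mathbb P(R^\circ>\rho_n)\to0.\tag{9}$$
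This suffices. Draw $X_t$ from its conditional law given $R_t$, using independent randomization at each date, and set $Y_t=Q(1-U_t\mid X_t)$. The one-date law is then $P$, and (b) fails. Choose $v$ with $\tau(v)$ strictly between the limit superior in (9) and one. Then (8) gives $\limsup n\mathbb P(Y^\circ>a_nv+b_n)<\tau(v)$ along the subsequence, so the first coordinate of (2) fails.

There are $\epsilon_0\in(0,1]$ and a subsequence $n_j$ along which $\ell(nT)\ge\max(2,\epsilon_0L)$ and $m$ is either constant or divergent. Here we use $\bar\beta(1)>0$. We call $j$ the *stage*, and set
$$w_j=\max(2,\lfloor\epsilon_0L_j\rfloor),\qquad r_j=\frac{m_j}{2T_j},\qquad A_j=(r_j,4r_j].$$
Then $\epsilon_0L_j/2\le w_j\le\ell(n_jT_j)$ and $w_j=o(T_j)$. Since $m\log n=o(T)$, we can thin the subsequence so that:

- $n_1\ge2$, and the $A_j$ are disjoint subsets of $(0,1/2]$ that move toward zero;
- $(w_j-1)/(n_jT_j)$ falls by at least half at each stage;
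- $n_jT_j\sum_{i>j}r_i\to0$ and $T_jr_{j-1}\gg m_j\log n_j$.

Choose $\eta\in(0,\epsilon_0/4]$ with $(1+\eta)^2+\eta/\epsilon_0\le C$. For every $t\ge1$,
$$2\eta\sum_{j:\,w_j>t}\frac{w_j-1}{n_jT_j}\le\bar\beta(t).\tag{$*$}$$
Indeed, the sum is at most twice its first term. For that term $t\le w_j-1<\ell(n_jT_j)$, so it is less than $\bar\beta(w_j-1)\le\bar\beta(t)$.

**Step 4.** We first treat $m=1$ and $C<\infty$, using i.i.d. covariates. Let $R_t$ and $U_t'$ be independent i.i.d. uniform sequences. Put $\sigma_j=\eta/\{n_j(w_j-1)\}$. Since $w_j-1\ge\epsilon_0T_j/(4n_j)$, we have $\sigma_j\le1/T_j$.

Let $A_j'=(1/T_j,2/T_j]\subset A_j$. Call a date with $R_t\in A_j'$ *blocked* if one of the preceding $w_j-1$ dates has $R\le\sigma_j$. Given $R_t\in A_j'$, this has probability $p_j=1-(1-\sigma_j)^{w_j-1}\sim\eta/n_j$. For $R_t\in A_j'$, define
$$U_t=\begin{cases}p_jU_t'&\text{if $t$ is blocked,}\\p_j+(1-p_j)U_t'&\text{otherwise.}\end{cases}$$
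Set $U_t=U_t'$ if $R_t$ lies in no $A_j'$. Then $U_t$ is uniform given $R_t$.

Replace the $R$'s at dates $\le0$ by independent copies. Dates $\ge t$ change only if one of them is blocked by a date $\le0$ in either copy. At stage $j$ this requires $w_j>t$, and it has probability at most $2(w_j-1)^2\sigma_j/T_j$. So (F2) and $(*)$ give Condition 1. Condition 2 is immediate.

Take $n=n_j$. By the spacing of the stages, $R^\circ$ lies in some $A_i'$ with $i\ne j$ with probability $o(1/n)$. Also $\mathbb P(R^\circ\in A_j')\to e^{-1}-e^{-2}$. A date $t\ge w_j$ that is blocked at stage $j$ cannot be the NN. The selected date is therefore blocked at that stage with probability at most $w_jp_j/T_j=o(1/n)$. It follows that
$$n\mathbb P(U^\circ\le1/n)\to1-\eta(e^{-1}-e^{-2}).$$
Together with $\mathbb P(R^\circ>\rho_n)\le e^{-T\rho_n}$, this proves (9).

**Step 5.** For general $m$ and $C$, we make tail observations arrive in groups. Put
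$$g_j=\max(2,\lfloor\epsilon_0m_j\rfloor)\le w_j\wedge2m_j,\qquad\pi_j=\frac{\eta}{n_jT_j},\qquad D_j=A_j\times[0,1/n_j].$$

*Construction.* Independently for each stage $j$ and each date, an *episode* starts with probability $\pi_j$. It flags a uniformly chosen set of $g_j$ dates among the $w_j$ consecutive dates that begin at its start. Let $N_{tj}$ count the stage-$j$ episodes that flag $t$. The means $\mathbb EN_{tj}=\pi_jg_j$ sum to at most $\eta$. Let $J_t$ be the largest $j$ with $N_{tj}>0$, or zero if there is none, and set
$$\theta_j=\frac{\mathbb P(J_t=j)}{2|D_j|}\le\frac{\pi_jg_j}{2|D_j|}=\frac{\eta g_j}{3m_j}<1.$$
The first inequality is an asymptotic equality, so $\theta_j$ has a positive limit.

Start from i.i.d. uniform points $(R_t',U_t')$, and obtain $(R_t,U_t)$ as follows, with all redraws independent.

- If $R_t'>1/2$ and $J_t=j\ge1$, redraw the point uniformly on $D_j$.
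- If $(R_t',U_t')\in D_j$, then with probability $\theta_j$ redraw it uniformly on $(1/2,1]\times[0,1]$.
- Otherwise keep it.

The masses moved into and out of $D_j$ are equal and uniformly spread. Hence $(R_t,U_t)$ is uniform.

*Condition 1.* Replace the episodes that start at dates $\le0$ by independent copies. Dates $\ge t$ change with probability at most $2\sum_j\pi_j(w_j-t)_+$. Now apply (F2) and $(*)$.

*Condition 2, for $C<\infty$.* Given the episodes, the dates are independent. The conditional density of $R_t$ is at most $1+N_{tj}T_j/(3m_j)$ on $A_j$, and at most $1+\eta$ elsewhere. These bounds have means of at most $1+\eta$. Different stages are independent, and for $t\ge1$,
$$\operatorname{Cov}(N_{0j},N_{tj})\le\pi_jw_j\frac{g_j(g_j-1)}{w_j(w_j-1)}\le\frac{\pi_jg_j^2}{w_j}.$$
Using $w_j\ge\epsilon_0T_j/(2n_j)$, the joint density of $(R_0,R_t)$ is therefore at most
$$(1+\eta)^2+\sup_j\frac{\eta g_j^2T_j}{9m_j^2n_jw_j}\le(1+\eta)^2+\frac\eta{\epsilon_0}\le C.$$

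*Verification of (9).* Points with $R_t'\le1/2<U_t'$ are never moved. Applying (F3) to their number below $\rho_n\wedge\frac12$ gives the second part of (9).

For the first part, take $n=n_j$ and drop the stage subscript. With probability $1-o(1/n)$, no sample date is affected by a later stage, so we may switch those stages off. Call a date *stable* if $R_t'\le r_{j-1}$ and $U_t'>1/n$. Stable dates are not moved, so $\mathbb P(R^\circ>r_{j-1})=o(1/n)$ by (F3). Among $N$ given dates, the number of stable dates below $zm/T\le r_{j-1}$ has the law of
$$Z_N(z)\sim\operatorname{Bin}\big(N,(1-1/n)zm/T\big).$$

A date with $R_t\le r_{j-1}$ and $U_t\le1/n$ was either kept or moved into $D_j$. The contribution of kept dates to $n\mathbb P(U^\circ\le1/n)$ is at most
$$\int_0^{T/m}\big(1-\theta\,\mathbf 1[\tfrac12<z\le2]\big)\mathbb P(Z_{T-1}(z)<m)\,dz\le\frac1{1-1/n}-\theta\int_{1/2}^2\mathbb P(Z_{T-1}(z)<m)\,dz.$$
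Here we used $\int_0^1\mathbb P(\operatorname{Bin}(T-1,x)<m)\,dx=m/T$.

For moved dates, take a union bound over the episodes that flag the date. Dates within $w$ of either end of the sample contribute $O(w/T)=o(1)$. For any other date, the whole episode lies in the sample. If that date lands at $zm/T$, the number of other members of the episode that are moved below it is
$$Z'(z)\sim\operatorname{Bin}\big(g-1,(z-\tfrac12)/3\big),$$
independently of the stable dates outside the episode. Moved dates therefore contribute at most
$$\{\theta+o(1)\}\int_{1/2}^2\mathbb P(Z_{T-g}(z)+Z'(z)<m)\,dz+o(1).$$
Adding the two contributions gives
$$n\mathbb P(U^\circ\le1/n)\le1-\theta\int_{1/2}^2\big\{\mathbb P(Z_{T-1}<m)-\mathbb P(Z_{T-g}+Z'<m)\big\}\,dz+o(1).$$
If $m$ is constant, the integrand converges to $\mathbb P(Z<m\le Z+Z')>0$, where $Z$ is Poisson with mean $zm$ and independent of $Z'$. If $m\to\infty$, the law of large numbers shows that it converges almost everywhere to $\mathbf 1[z<1<z+\epsilon_0(z-\frac12)/3]$. In both cases the integral has a positive limit, which proves (9). $\blacksquare$

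#### Proof of Corollary 1

SW assume $T\asymp n$ and $\beta(t)=O(t^{-2-\varepsilon})$. Hence $\ell(nT)=O(T^{2/(3+\varepsilon)})=o(m)$. Let $\mathcal B_n$ have radius $T^{-\eta}/2$. Their density condition makes $\rho_n$ at least a constant multiple of $T^{-\eta d}$, so $T\rho_n\gg m\log n$. With $u_n=a_nv+b_n$, their Condition 1.3 gives
$$T^{-\eta}\sup_{x\in\mathcal B_n}\|\partial F(u_n\mid x)/\partial x\|=o\big(1-F(u_n\mid x_0)\big)=o(1/n).$$
Condition 4 follows from the mean value theorem. Apply Theorem 1 with $C=\infty$. $\blacksquare$

#### Proof of Corollary 2

Define $R_t$, $U_t$ and $p_n^\pm$ conditionally on $\vartheta$. Lemma 1 and Step 1 are uniform in the one-date law. So (8) holds given $\vartheta$, and there is a nonrandom $\epsilon_n\to0$ such that
$$(1-\epsilon_n)p_n^-(\vartheta)-\frac{\epsilon_n}n\le\mathbb P(Y^\circ>a_nv+b_n\mid\vartheta)\le(1+\epsilon_n)p_n^+(\vartheta)+\frac{\epsilon_n}n.$$
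Condition 5 gives $n\mathbb E[p_n^\pm(\vartheta)]\to\tau(v)$. Take expectations and conclude as in Step 2. $\blacksquare$

#### Proof of Theorem 2

**Step 1.** We show that (5) is necessary. Let $M_t=\min_{1\le j\le p}R_{t-j}$, and let $t^\circ$ be the selected date. For $t>p$, the other $T-p-1$ covariates are independent of $(R_t,U_t,M_t)$. Hence
$$\mathbb P(t^\circ=t,\ U_t\in A)=\int_0^1(1-r)^{T-p-1}\,\mathbb P(U_t\in A,\ M_t>r\mid R_t=r)\,dr.\tag{10}$$
The conditional probability lies between $(|A|-pr)_+$ and $|A|$. For $t\le p$, comparing $t$ with later dates only bounds the left side by $|A|/(T-p)$.

Let $\underline R$ be the minimum of $T-p$ independent uniforms. For bounded $A$ and large $n$, summing over $t$ gives
$$\mathbb E(|A|-pn\underline R)_+\le\nu_n(A)\le|A|\,T/(T-p).$$
Since $pn\underline R$ converges to an exponential variable with mean $\kappa$, the two bounds converge to those in (5). Any vague limit is thus dominated by Lebesgue measure and satisfies (5) on finite unions of intervals. Approximation extends this to bounded Borel sets.

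The final assertion of the theorem follows from (8) as in Step 2 of the proof of Theorem 1, since $\mathbb P(R^\circ>\rho_n)\le e^{-T\rho_n}$.

**Step 2.** We attain the lower bound on all intervals $[0,\tau]$. The variable $U_t'=1-(1-M_t)^p$ is uniform and independent of $X_t$, and
$$\mathbb P(U_t'\le u,\ M_t>r)=\big(u-1+(1-r)^p\big)_+.$$
By (10), the corresponding measures $\nu_n'$ converge to $(1-e^{-\tau/\kappa})\,d\tau$.

**Step 3.** Let $\nu$ satisfy (5). We rearrange $U_t'$ to obtain it. For $j\ge1$, put $N=j^2$ and define, for $1\le i\le2N$,
$$E_i=\Big[\frac ij,\frac{i+1}j\Big),\qquad c_i=\int_{E_i}e^{-\tau/\kappa}\,d\tau,\qquad d_i=e^{-1/(j\kappa)}\Big\{\frac1j-\nu(E_i)\Big\}.$$
By (5), the $d_i$ are nonnegative and any $l$ of them sum to at most $c_1+\cdots+c_l$. Thus $\mathbf d=(d_i)_{i\le N}$ is weakly majorized by $\mathbf c=(c_i)_{i\le N}$. For nonnegative vectors this is equivalent to $\mathbf d=\Theta\mathbf c$ for a nonnegative matrix $\Theta$ whose row and column sums are at most one (Marshall, Olkin, and Arnold, 2011, Section 2.C). With $\Delta_r$ and $\Delta_c$ the diagonal matrices of those sums,
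$$\tilde\Theta=\begin{pmatrix}\Theta&I-\Delta_r\\I-\Delta_c&\Theta^\intercal\end{pmatrix}$$
is doubly stochastic.

Choose $n_j$ so large that $\sum_{i\le2N}|\nu_{n_j}'(E_i)-1/j+c_i|\le1/j$, and so that the sets $n_j^{-1}\bigcup_iE_i$ are disjoint subsets of $(0,1)$ for different $j$. If $n_jU_t'\in E_i$, choose $l$ with probability $\tilde\Theta_{li}$ and draw $U_t$ uniformly on $E_l/n_j$. If no $j$ applies, set $U_t=U_t'$. Then $U_t$ is uniform and independent of $X_t$. The outcome $Y_t=Q(1-U_t\mid X_t)$ has the form (4), with i.i.d. $\varepsilon_t$ carrying the randomization.

Since $\nu_{n_j}(E_l)=\sum_i\tilde\Theta_{li}\nu_{n_j}'(E_i)$, we have
$$\sum_{l\le N}\Big|\frac1j-\nu_{n_j}(E_l)-d_l\Big|\le\frac1j+\sum_{i>N}c_i\le\frac1j+\kappa e^{-j/\kappa}.$$
By Step 1, an interval of length $1/j$ has $\nu_{n_j}$-mass $O(1/j)$. Hence $\nu_{n_j}([0,\tau])\to\nu([0,\tau])$ for every $\tau$. $\blacksquare$

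#### Proof of Theorem 3

**Step 1.** We construct the process. The $R_t$ are i.i.d. uniform. Define
$$W_t=\min\{R_{t-j}:j\ge1,\ R_{t-j}\le2^{1-j}\}.$$
The set contains $R_{t-1}$ and is almost surely finite. The distribution function of $W_t$ is
$$H(r)=1-\prod_{j\ge1}\big\{1-(r\wedge2^{1-j})\big\},$$
which is continuous and strictly increasing on $[0,1]$. Let $J(r)=1+\lfloor\log_2(1/r)\rfloor$, the number of lags with $r\le2^{1-j}$. As $r\downarrow0$, we have $H(r)\sim rJ(r)$. Away from powers of two, we also have $H'(r)=J(r)\{1-H(r)\}/(1-r)\sim J(r)$.

Set $U_t=H(W_t)$ and $Y_t=F^{-1}(1-U_t)$. Then $Y_t$ has law $F$ and is independent of $X_t$. Replacing the covariates at dates $\le0$ by independent copies changes dates $\ge t$ with probability at most $2\sum_{j\ge t}2^{1-j}=2^{3-t}$. This bounds $\beta(t)$ by (F2).

**Step 2.** We find the selected tail. The date $t^\circ$ is uniform and independent of $R^\circ$. Given $t^\circ=t$ and $R^\circ=x$, the lags $R_{t-j}$ are independent. They are uniform on $(x,1)$ for $j<t$, and on $(0,1)$ for $j\ge t$. The conditional density of $W^\circ$ at $r$ is thus
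$$\sum_{j\le J(r)}\Big\{\mathbf 1[j<t]\frac{\mathbf 1[x<r]}{1-x}+\mathbf 1[j\ge t]\Big\}\,\omega_j,$$
where $\omega_j\in[1-H(r),1]$ is the conditional probability that no other lag $i$ falls below $r\wedge2^{1-i}$.

Let $f^\circ$ be the unconditional density, and put $r_n=\{2/(nT\log_2n)\}^{1/2}$. For $r=wr_n$ with $w$ in a compact subset of $(0,\infty)$, we have $\mathbb P(R^\circ<r)\sim Tr$ and $J(r)\sim\log_2n$. Averaging over $t$ and $x$ gives, uniformly on such sets,
$$f^\circ(r)=\{1+o(1)\}TrJ(r)+O\big(J(r)^2/T\big),\qquad nr_nf^\circ(wr_n)\to2w.$$
For all $r\le1/2$, the same formula gives $f^\circ(r)\le2TrJ(r)+J(r)^2/T$. Integration yields $\limsup_n n\mathbb P(W^\circ\le wr_n)=O(w^2)$, so no mass accumulates at zero.

Put $u_n=H(r_n)\sim r_n\log_2n$. The map $w\mapsto H(wr_n)/u_n$ converges to the identity and its derivative converges to one, locally uniformly on $(0,\infty)$. Consequently $n$ times the density of $(U^\circ/u_n)^2$ converges to one almost everywhere, and $n\mathbb P((U^\circ/u_n)^2\le\gamma)\to\gamma$.

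The joint density of the $k$ smallest of $n$ independent copies therefore converges to $e^{-\gamma_k}$ on $0<\gamma_1<\cdots<\gamma_k$. By Scheffé's lemma, these order statistics converge to $(\Gamma_1,\ldots,\Gamma_k)$ in total variation. Part (i) follows, with $b_n'=q(\xi,u_n)$ and $a_n'=u_n^{-\xi}/2$, from the identity
$$q(\xi,u_n\sqrt\gamma)=q(\xi,u_n)+\tfrac12u_n^{-\xi}\,q(\xi/2,\gamma).$$

**Step 3.** By the same identity, the normalized target is $y_n=q(\xi/2,h^2/(nu_n)^2)$. It tends to infinity, because $nu_n\asymp\sqrt{\log n}$ and $\xi\ge0$. Write $\mathbf V=\mathbf V_{\xi/2}$. By (i) and equivariance, the coverage probability equals
$$\mathbb P\big(V_k\in y_n-S(\mathbf V-V_k)\big)+o(1).$$
Given $\mathbf V-V_k$, the variable $V_k$ has a density, and $S(\mathbf V-V_k)$ is a fixed set of finite measure. The part of $y_n-S(\mathbf V-V_k)$ in any bounded interval has measure tending to zero. The conditional probability therefore tends to zero, and dominated convergence proves (ii). $\blacksquare$

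## References

Bhattacharya, P. K. (1974): "Convergence of Sample Paths of Normalized Sums of Induced Order Statistics," *Annals of Statistics*, 2, 1034–1039.

Bladt, M., L. Glargaard, and T. Henningsen (2025): "Conditional Extreme Value Estimation for Dependent Time Series," arXiv:2503.22366.

Bugni, F. A., I. A. Canay, and D. Kim (2026): "Approximating an Ideal Experiment with Induced Order Statistics," arXiv:2603.07255.

Chernozhukov, V., I. Fernández-Val, J. Hahn, and W. Newey (2013): "Average and Quantile Effects in Nonseparable Panel Models," *Econometrica*, 81, 535–580.

Daouia, A., G. Stupfler, and A. Usseglio-Carleve (2023): "Inference for Extremal Regression with Dependent Heavy-Tailed Data," *Annals of Statistics*, 51, 2040–2066.

Gao, Y., Y. Hou, and Z. Lin (2026): "Nearest-Neighbor Radii under Dependent Sampling," arXiv:2605.14343.

Holst, M., and A. Irle (2001): "Nearest Neighbor Classification with Dependent Training Sequences," *Annals of Statistics*, 29, 1424–1442.

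Kaufmann, E., and R.-D. Reiss (1992): "On Conditional Distributions of Nearest Neighbors," *Journal of Multivariate Analysis*, 42, 67–76.

Kulkarni, S. R., and S. E. Posner (1995): "Rates of Convergence of Nearest Neighbor Estimation under Arbitrary Sampling," *IEEE Transactions on Information Theory*, 41, 1028–1039.

Lall, U., and A. Sharma (1996): "A Nearest Neighbor Bootstrap for Resampling Hydrologic Time Series," *Water Resources Research*, 32, 679–693.

Marshall, A. W., I. Olkin, and B. C. Arnold (2011): *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer.

Morozov, V. (2022): "Inference on Extreme Quantiles of Unobserved Individual Heterogeneity," arXiv:2210.08524.

Müller, U. K., and Y. Wang (2017): "Fixed-$k$ Asymptotic Inference about Tail Properties," *Journal of the American Statistical Association*, 112, 1334–1343.

Sasaki, Y., and Y. Wang (2022): "Fixed-$k$ Inference for Conditional Extremal Quantiles," *Journal of Business & Economic Statistics*, 40, 829–837; arXiv:1909.00294.

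Yu, B. (1994): "Rates of Convergence for Empirical Processes of Stationary Mixing Sequences," *Annals of Probability*, 22, 94–116.
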